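# Universal Approximation by Incremental Feedforward Networks With Halton Hidden Nodes, and Its Failure Under Reordering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The incremental extreme learning machine of Huang, Chen, and Siew adds random hidden nodes one at a time, fits the output weight of each new node, and never changes that weight again. Its original convergence argument uses randomness only to make the nodes keep revisiting every region of the parameter space. This paper asks whether the nodes must be random, and whether it is enough that they be evenly spread. Both answers are negative. For smooth nodes, including sigmoid and Gaussian nodes, the Halton sequence makes the network a universal approximator. The error is $O(n^{-1/2+\epsilon})$ on the convex hull of the nodes in every dimension, and no sequence fixed in advance achieves an exponent above $1/2$. However, the same sigmoid or Gaussian nodes can be reordered, with a change in the $n$th parameter vector that tends to zero, so that learning stalls. Perturbations of the Halton sequence that decay like a power of $n$ always preserve universal approximation, and for general smooth nodes this condition cannot be relaxed to a subpolynomial one.**

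***Index Terms*—Feedforward network, Halton sequence, incremental extreme learning machine, Kaczmarz algorithm, products of projections, universal approximation.**

## I. Introduction

Single-hidden-layer feedforward networks (SLFNs) are particularly cheap to train when they are grown one node at a time. Two kinds of hidden nodes are in common use, additive nodes $g(\mathbf a\cdot\mathbf x+b)$ and radial basis function (RBF) nodes such as $\exp(-b\|\mathbf x-\mathbf a\|^2)$. If $\varphi_i$ denotes the $i$th node scaled to unit $L^2$ norm, a network with $n$ nodes computes

$$f_n=\sum_{i=1}^n\beta_i\varphi_i. \tag{1}$$

Barron [1] obtained the error $O(n^{-1/2})$ for targets in the convex hull of the nodes by tuning each new node and rescaling the earlier output weights. Kwok and Yeung [2] tune the new node and freeze everything else. Huang, Chen, and Siew [3] also dispensed with the tuning. Their incremental extreme learning machine (I-ELM) draws $\varphi_n$ at random and, for a target $f$, sets

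$$e_0=f,\qquad \beta_n=\langle e_{n-1},\varphi_n\rangle,\qquad e_n=e_{n-1}-\beta_n\varphi_n=f-f_n. \tag{2}$$

Randomness enters the convergence argument of [3] only through its Lemma II.6. That lemma is applied in the following form, which we call *recurrence*: for each neighborhood of each node there is an $M$ such that any $M$ consecutive nodes include one from that neighborhood. Many deterministic sequences are recurrent, so the argument seems to cover them too. But its step b.1 extracts a norm-convergent subsequence from a bounded sequence in $L^2$, which is not possible in general. This leaves a natural question. *Does I-ELM need random nodes, or only evenly spread ones?*

Rule (2) is the Kaczmarz algorithm in a Hilbert space. Kwapień and Mycielski [4] proved its convergence for independent, identically distributed nodes. They also treated sequences for which $\langle\varphi_m,\varphi_n\rangle$ depends only on $m-n$. Haller and Szwarc [5] gave a general criterion in terms of the infinite Gram matrix. For independent nodes, Berthier *et al.* [6] obtained nearly matching upper and lower rates in expectation, and Dereziński and Dong [7] recently settled the worst-case last-iterate complexity.

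For deterministic products of finitely many projections, norm convergence holds when the order is periodic [8] or has bounded gaps [9]. For countably many projections, each returning with bounded gaps, Eskandari and Moslehian [10] proved weak convergence. They obtained norm convergence when infinitely many partial products are positive operators. Deterministic hidden nodes have been proposed by Cervellera and Macciò [11], who use low-discrepancy points, and by Fang *et al.* [12]. Those learning methods fit the output layer as a whole. To our knowledge, none of these results settles the convergence of (2) along a standard low-discrepancy sequence.

This paper proves that randomness is unnecessary and that recurrence is insufficient. For smooth nodes, the Halton sequence [13] gives universal approximation and, up to a factor $n^\epsilon$, Barron's rate, with no tuning or refitting. Yet a reordering of the same nodes, still recurrent and uniformly distributed, can stop the error from tending to zero.

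Section II proves the convergence theorem. Section III applies it to additive and RBF nodes and to finite training sets. Section IV establishes the optimality of the exponent and the two failure theorems, and Section V concludes.

## II. Universal Approximation Capability of Incremental SLFNs With Halton Nodes

Let $H$ be a real Hilbert space. Hidden parameters are rescaled to the cube $Q=[0,1]^s$, which carries the maximum norm $|\cdot|$. A subset is an *$h$-net* of a set if every point of that set lies within distance $h$ of it.

*Definition II.1:* A *node family* is a map $\varphi$ from $Q$ to the unit sphere of $H$. It is *smooth* (*analytic*) if it extends to a $C^\infty$ (real-analytic) $H$-valued map near $Q$. It is *complete* if its values span a dense subspace of $H$. The *variation norm* $\|f\|_{\mathcal V}$ is the infimum of all $c>0$ such that $f/c$ lies in the closed convex hull of $\pm\varphi(Q)$.

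*Definition II.2:* A sequence $\theta=\{\theta_n\}_{n\ge1}$ in $Q$ is *universal* if rule (2) with $\varphi_n=\varphi(\theta_n)$ gives $\|e_n\|\to0$ for every $f\in H$.

*Definition II.3:* Fix pairwise coprime integers $p_1,\dots,p_s\ge2$. If $n=\sum_{l\ge0}n_lp_i^l$ in base $p_i$, put $\tau_{n,i}=\sum_{l\ge0}n_lp_i^{-l-1}$. The points $\tau_n=(\tau_{n,1},\dots,\tau_{n,s})$ form the *Halton sequence* $\tau$.

When $q$ is a power of $p_i$, the integer $\lfloor q\tau_{n,i}\rfloor$ depends only on $n$ modulo $q$ and takes each of the values $0,\dots,q-1$ once per period. The Chinese remainder theorem therefore gives, for $0<h\le1$,

$$\text{any }\lceil p_1\cdots p_s\,h^{-s}\rceil\text{ consecutive terms of }\tau\text{ form an }h\text{-net of }Q. \tag{3}$$

Write $(u\otimes v)y=\langle y,v\rangle u$. For a sequence $\theta$, put

$$P_n=I-\varphi_n\otimes\varphi_n,\qquad T_{m,n}=T_{m,n}[\theta]=P_n\cdots P_{m+1},\qquad T_{m,m}=I.$$

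These operators are contractions, $e_n=T_{0,n}f$, and $e_n\perp\varphi_n$. Telescoping gives

$$\|e_m\|^2-\|e_n\|^2=\sum_{j=m+1}^n\beta_j^2 \tag{4}$$

and

$$I-T_{m,n}=\sum_{j=m+1}^n(T_{j,n}\varphi_j)\otimes\varphi_j. \tag{5}$$

### A. Necessary Lemmas

The first lemma holds for arbitrary unit vectors. The vectors $T_{j,n}\varphi_j$ in it form the auxiliary sequence of [4], [5] for the reversed order. A dimension-dependent bound of a similar kind, for random orders, appears in [14].

*Lemma II.1:* For every finite-dimensional subspace $V\subset H$,

$$\sum_{j=m+1}^n\|T_{j,n}\varphi_j\|^2\le8\dim V+4\sum_{j=m+1}^n\operatorname{dist}(\varphi_j,V)^2.$$

*Proof:* Let $S$ and $R$ be the sums on the left and right. Put $u_j=T_{j,n}\varphi_j$, $T=T_{m,n}$, and $D=I-T$, an operator of finite rank. Telescoping $T_{j,n}T_{j,n}^*$ gives

$$\sum_ju_j\otimes u_j=I-TT^*=D+D^*-DD^*.$$

Hence $S\le2\operatorname{tr}D$. Let $\Pi$ be the orthogonal projection onto $V$. By (5) and $\|D\|\le2$,

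$$\operatorname{tr}D=\operatorname{tr}(D\Pi)+\sum_j\langle u_j,(I-\Pi)\varphi_j\rangle\le2\dim V+\sqrt{SR}.$$

Thus $S\le4\dim V+S/2+2R$. ∎

For the rest of Section II, $\varphi$ is smooth. Fix $\gamma>0$ and an integer $K\ge1$, and let $N$ be a large integer. Define the seminorm

$$[u]=\max_{|\alpha|\le K}\ \max_{\xi\in Q}|\langle u,\partial^\alpha\varphi(\xi)\rangle|,$$

where $|\alpha|$ is the order of the multi-index $\alpha$. It satisfies $[u]\le C_0\|u\|$ for a constant $C_0$. Call a sequence $\theta$ in $Q$ *admissible* if there is a shift $m\ge0$ with

$$|\theta_n-\tau_{m+n}|\le N^{-\gamma}\quad\text{for all }n\ge1.$$

Tails of admissible sequences are admissible.

We write $A\lessapprox B$ if, for every $\eta>0$, we have $A\le N^\eta B$ for all sufficiently large $N$. Thresholds for $N$ and constants $C$ may depend on $\eta,\gamma,K$, the bases, and bounds on finitely many derivatives of $\varphi$. They depend on nothing else.

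The next lemma is a sampling inequality, proved by the standard method of scattered data approximation [15].

*Lemma II.2:* Let $0<\eta<1$ and $M=\lfloor N^\eta\rfloor$. If $N$ is large, then for every admissible sequence, every set $W$ of $M$ consecutive indices, and every $u\in H$,

$$[u]\le M\max_{j\in W}|\langle u,\varphi_j\rangle|+N^{-2}\|u\|. \tag{6}$$

*Proof:* Put $\sigma=\min\{\gamma,\eta/(2s+2K)\}$ and $h=2N^{-\sigma}$, and fix an integer $r\ge K+3/\sigma$. By (3), $Z=\{\theta_j:j\in W\}$ is an $h$-net of $Q$ for large $N$.

There is an $A\ge1$ such that $\|\partial^\alpha\chi\|_\infty\le A\|\chi\|_\infty$ on $Q$ for all $\alpha$ and all polynomials $\chi$ of degree less than $r$. Consequently, $\|\chi\|_\infty$ is at most twice the maximum of $|\chi|$ over any $(2sA)^{-1}$-net.

Given $\xi\in Q$, take a cube $B\subset Q$ of side $4sAh$ containing $\xi$. Then $Z\cap B$ is a $2h$-net of $B$. Let $\chi$ be the Taylor polynomial of degree $r-1$ of $F=\langle u,\varphi(\cdot)\rangle$ at $\xi$, so that $|F-\chi|\le Ch^r\|u\|$ on $B$. Rescaling the polynomial inequalities to $B$ gives, for $|\alpha|\le K$,

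$$|\partial^\alpha F(\xi)|=|\partial^\alpha\chi(\xi)|\le Ch^{-K}\Big(\max_Z|F|+h^r\|u\|\Big).$$

For large $N$ we have $Ch^{-K}\le M$ and $Ch^{r-K}\le N^{-2}$. ∎

Identity (4) controls the correlation of each residual with the next node only. The following lemma controls its correlation with all nodes and their derivatives, and it allows a forcing term.

*Lemma II.3:* Let $\theta$ be admissible. Suppose that $y_n=P_ny_{n-1}+z_n$ for $1\le n\le N$, where $|\langle z_n,u\rangle|\le c_n[u]$ for all $u\in H$. Then

$$\max_{0\le n\le N}\|y_n\|^2+\sum_{n=0}^N[y_n]^2\lessapprox\|y_0\|^2+\sum_{n=1}^Nc_n^2.$$

*Proof:* Put $b_n=\langle y_{n-1},\varphi_n\rangle$ and

$$Y=\max_n\|y_n\|,\qquad A^2=\sum_n[y_n]^2,\qquad B^2=\sum_nb_n^2,\qquad\Gamma^2=\sum_nc_n^2.$$

We have $\|y_{n-1}\|^2-b_n^2=\|y_n-z_n\|^2\ge\|y_n\|^2-2c_n[y_n]$. Summation gives

$$\max\{Y^2,B^2\}\le\|y_0\|^2+2\Gamma A. \tag{7}$$

Take $M$ as in Lemma II.2. For $0\le n\le N$, let $l=\min\{n,N-M\}$ and $W_n=\{l+1,\dots,l+M\}$. Since $\|y_i-y_{i-1}\|\le|b_i|+C_0c_i$, each $j\in W_n$ satisfies

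$$|\langle y_n,\varphi_j\rangle|\le|b_j|+\|y_n-y_{j-1}\|\le2\sum_{i\in W_n}(|b_i|+C_0c_i).$$

An index belongs to at most $2M$ of the sets $W_n$. Hence (6) and the Cauchy–Schwarz inequality give $A\le3M^2(B+C_0\Gamma)+Y$. By (7),

$$A\le CM^2\big(\|y_0\|+\Gamma+\sqrt{\Gamma A}\big),$$

and therefore $A\le CM^4(\|y_0\|+\Gamma)$. Inserting this in (7) bounds $Y$. The claim follows because $M\le N^\eta$ and $\eta$ is arbitrary. ∎

As a result, moving all $N$ nodes changes the product hardly more than moving a single node could.

*Lemma II.4:* Let $\theta$ and $\theta'$ be admissible with the same shift, and let $|\theta'_n-\theta_n|\le\delta$ for $n\le N$. Put $T(\lambda)=T_{0,N}[\theta+\lambda(\theta'-\theta)]$. Then

$$\|T^{(k)}(\lambda)\|\lessapprox\delta^k\qquad(0\le k\le K,\ 0\le\lambda\le1).$$

*Proof:* All the intermediate sequences are admissible. Let $y_n(\lambda)$ be their residuals for a fixed target of unit norm. By the Leibniz rule, $y_n^{(k)}=P_ny_{n-1}^{(k)}+z_n$, where

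$$z_n=-\sum_{\substack{i+j+l=k\\ l<k}}\frac{k!}{i!\,j!\,l!}\,\langle y_{n-1}^{(l)},\varphi_n^{(i)}\rangle\,\varphi_n^{(j)}.$$

The chain rule gives $|\langle u,\varphi_n^{(i)}\rangle|\le(s\delta)^i[u]$ for $i\le K$. Lemma II.3 thus applies with $c_n=C\sum_{l<k}\delta^{k-l}[y_{n-1}^{(l)}]$. Since $y_0^{(k)}=0$ for $k\ge1$, induction on $k$ yields

$$\max_n\|y_n^{(k)}\|^2+\sum_n[y_n^{(k)}]^2\lessapprox\delta^{2k}.\qquad∎$$

*Lemma II.5:* Let $\theta$ be admissible and periodic with period $q$. Then, uniformly in $q$ and in $\xi\in Q$,

$$\Big(\frac1q\sum_{m=0}^{q-1}\|T_{m,m+N}\varphi(\xi)\|^2\Big)^{1/2}\lessapprox N^{-1/2}.$$

*Proof:* Extend $\theta$ periodically to all integers and take $M$ as in Lemma II.2. Let $V$ be the span of $M$ consecutive nodes. Applying (6) to vectors $u\perp V$ shows that every node is within $N^{-2}$ of $V$.

Let $\mu_k$ be the average of $\|T_{j,j+k}\varphi_j\|^2$ over one period of $j$. It is nonincreasing in $k$. Averaging Lemma II.1 over translates gives

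$$N\mu_N\le\mu_0+\dots+\mu_{N-1}\le8M+4N^{-3}\le9M.$$

Now let $T=T_{m,m+N}$ and $W=\{m-M+1,\dots,m\}$. For $j\in W$, identity (5) gives

$$\varphi_j=T_{j,m}\varphi_j+\sum_{i=j+1}^m\langle\varphi_j,\varphi_i\rangle T_{i,m}\varphi_i.$$

It follows that

$$\|T\varphi_j\|\le\sum_{i\in W}\|T_{i,m+N}\varphi_i\|\le\sum_{i\in W}\|T_{i,i+N}\varphi_i\|.$$

Apply (6) to $u=T^*w$ and take the supremum over unit vectors $w$. This gives

$$\|T\varphi(\xi)\|\le M\sum_{i\in W}\|T_{i,i+N}\varphi_i\|+N^{-2}.$$

The root mean square over $m$ is thus at most $M^2\sqrt{\mu_N}+N^{-2}\le3M^{5/2}N^{-1/2}+N^{-2}$. ∎

### B. Universal Approximation Using SLFNs With Halton Nodes

*Theorem II.1:* Let $\varphi$ be smooth and let $\epsilon>0$. There is a constant $C$, depending only on $\epsilon$, the bases, and bounds on finitely many derivatives of $\varphi$, such that

$$\|T_{m,m+n}[\tau]\,\varphi(\xi)\|\le Cn^{-1/2+\epsilon}\qquad(m\ge0,\ n\ge1,\ \xi\in Q). \tag{8}$$

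Consequently, I-ELM with Halton nodes satisfies

$$\|f-f_n\|\le\|f-\tilde f\|+Cn^{-1/2+\epsilon}\|\tilde f\|_{\mathcal V}\qquad\text{for all }f,\tilde f\in H. \tag{9}$$

If $\varphi$ is complete, the Halton sequence and all its tails are universal.

*Proof:* Lemma II.5 bounds an average over starting indices, whereas (8) concerns each starting index. To pass from one to the other, we expand the residual in blocks of Halton digits. Terms involving late digits have long periods, but they are small enough to compensate.

Put $\gamma=\epsilon/(2s)$, $K=\lceil2/\gamma\rceil$, $\Lambda=N^\gamma$, and $p=\max_ip_i$. It suffices to prove (8) for large $n=N$. Fix $\xi\in Q$.

a) *A family of periodic sequences.* For $k\ge1$, let $q_{i,k}$ be the least power of $p_i$ that is at least $\Lambda^k$. Thus $q_{i,k}\le p\Lambda^k$, and $q_{i,k}$ divides $q_{i,k+1}$. Define

$$\tau^k_{n,i}=\frac{\lfloor q_{i,k}\tau_{n,i}\rfloor}{q_{i,k}},\qquad d_{i,k}(n)=\Lambda^{k-1}\big(\tau^{k+1}_{n,i}-\tau^k_{n,i}\big).$$

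The sequence $d_{i,k}$ has period $q_{i,k+1}$ and takes values in $[0,1/\Lambda]$. For $t=(t_{i,k})\in\mathbf R^{sK}$, define the sequence $\theta(t)$ by

$$\theta_{n,i}(t)=\tau^1_{n,i}+\sum_{k=1}^Kt_{i,k}\,d_{i,k}(n).$$

It has period $q=\prod_iq_{i,K+1}$.

Let $\Omega=[0,1/(pK)]^{sK}$ and $t^*_{i,k}=\Lambda^{1-k}$. Then $\theta(t^*)=\tau^{K+1}$, so

$$|\theta_n(t^*)-\tau_n|\le\Lambda^{-K-1}\le N^{-2}. \tag{10}$$

For $t\in\Omega\cup\{t^*\}$, both $\theta_{n,i}(t)$ and $\tau_{n,i}$ lie in $[\tau^1_{n,i},\,\tau^1_{n,i}+1/q_{i,1}]\subset[0,1]$. Hence $\theta(t)$ is admissible with shift zero.

b) *Reduction to a polynomial.* Let $\Phi_m(t)=T_{m,m+N}[\theta(t)]\,\varphi(\xi)$, and let

$$\Psi_m(t)=\sum_{|\alpha|<K}c_\alpha(m)\,t^\alpha,\qquad c_\alpha(m)\in H,$$

be its Taylor polynomial at $t=0$. Apply Lemma II.4 with $\delta=1/\Lambda$ to the tails of $\theta(0)$ and $\theta(t)$. Taylor's formula along the segment from $0$ to $t$ gives

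$$\|\Phi_m(t)-\Psi_m(t)\|\lessapprox\Lambda^{-K}\le N^{-2}\qquad(m\ge0,\ t\in\Omega\cup\{t^*\}). \tag{11}$$

c) *The coefficients are small on average.* By Lemma II.5 and (11), for each $t\in\Omega$ the root mean square of $\|\Psi_m(t)\|$ over $m$ is $\lessapprox N^{-1/2}$. By polynomial interpolation, each $c_\alpha(m)$ is a linear combination of finitely many values of $\Psi_m$ on $\Omega$. The points and weights depend only on $s,K,p$. Therefore

$$\Big(\frac1q\sum_{m=0}^{q-1}\|c_\alpha(m)\|^2\Big)^{1/2}\lessapprox N^{-1/2}. \tag{12}$$

d) *The periods of the coefficients.* Put $w(\alpha)=\sum_{i,k}(k-1)\alpha_{i,k}$, so that $(t^*)^\alpha=\Lambda^{-w(\alpha)}$. Let $k_i$ be the largest $k$ with $\alpha_{i,k}>0$, or $k_i=1$ if there is none.

The coefficient $c_\alpha(m)$ is unchanged if the variables absent from $t^\alpha$ are set to zero in $\Phi_m$. Hence $m\mapsto c_\alpha(m)$ has period

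$$q_\alpha=\prod_iq_{i,k_i+1}\le p^s\Lambda^{2s+\sum_i(k_i-1)}\le p^s\Lambda^{2s+w(\alpha)},$$

and $q_\alpha$ divides $q$. The maximum of a nonnegative sequence of period $q_\alpha$ is at most $\sqrt{q_\alpha}$ times its root mean square. By (12), for every $m$,

$$\|c_\alpha(m)\|\,(t^*)^\alpha\lessapprox\Lambda^{s-w(\alpha)/2}N^{-1/2}\le N^{-1/2+\epsilon/2}.$$

e) *Conclusion.* The number of multi-indices $\alpha$ does not depend on $N$. Summing over them and using (11), we get $\|\Phi_m(t^*)\|\lessapprox N^{-1/2+\epsilon/2}$. By (10) and Lemma II.4 with $k=1$, replacing $\theta(t^*)$ by $\tau$ changes the product by $\lessapprox N^{-2}$. This proves (8).

Bound (8) extends to the closed convex hull of $\pm\varphi(Q)$. Writing $e_n=T_{0,n}(f-\tilde f)+T_{0,n}\tilde f$ then gives (9). If $\varphi$ is complete, the contractions $T_{m,m+n}$ tend to zero on a dense subspace, and hence on all of $H$. ∎

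*Corollary II.1:* Let $\varphi$ be smooth and complete. Every sequence $\theta$ in $Q$ with $|\theta_n-\tau_n|=O(n^{-\kappa})$ for some $\kappa>0$ is universal.

*Proof:* Apply Lemma II.4, with $\gamma=\kappa/2$ and $K=1$, to the tails after index $N$. For large $N$ it gives $\|T_{N,2N}[\theta]-T_{N,2N}[\tau]\|\le N^{-\kappa/2}$. Telescoping over dyadic blocks yields

$$\|T_{N,2^jN}[\theta]-T_{N,2^jN}[\tau]\|\le CN^{-\kappa/2}\quad\text{for all }j.$$

Let $e_n$ be the residuals along $\theta$. By Theorem II.1, $T_{N,2^jN}[\tau]e_N\to0$ as $j\to\infty$. Hence $\lim_n\|e_n\|\le CN^{-\kappa/2}\|f\|$, and we let $N\to\infty$. ∎

*Remark 1:* The rates in [6], [7] hold in expectation and rely on the independence of each new node from the current residual. Here the residual and the next node are both determined by the index. The proof uses the covering property (3) together with the periodicity of the Halton digits.

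## III. Incremental Algorithm With Halton Additive or RBF Nodes

Let $X\subset\mathbf R^d$ be compact and let $s=d+1$. Identify $Q$ affinely with a closed box of parameters $(\mathbf a,b)$. Let $G(\theta)$ be the node with parameter $\theta$, and put $\varphi=G/\|G\|$.

*Definition III.1:* A smooth node family is *nondegenerate* if its derivative has rank at least two at some interior point of $Q$.

*Lemma III.1:* Let $X$ have nonempty interior and let $H=L^2(X)$. The family $\varphi$ is analytic, complete, and nondegenerate in each of the following cases:

1. $G=g(\mathbf a\cdot\mathbf x+b)$, where $g$ is bounded, nonconstant, and real-analytic on $\mathbf R$, and no node in the box is the zero function;
2. $G=\exp(-b\|\mathbf x-\mathbf a\|^2)$, with $b\ge0$ on the box.

*Proof:* In both cases $G$ is an analytic $C(X)$-valued function of $(\mathbf a,b)\in\mathbf R^{d+1}$, and $\|G\|>0$ near the box. Hence $\varphi$ is analytic.

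If $u$ is orthogonal to the nodes in the box, analytic continuation makes it orthogonal to the nodes for all parameters. In case 1, these span a dense subspace of $C(X)$ because $g$ is continuous and not a polynomial [16]. Thus $u=0$. In case 2, fix $b>0$ and differentiate the identity $\int_Xu\,e^{-b\|\mathbf x\|^2}e^{2b\,\mathbf a\cdot\mathbf x}d\mathbf x=0$ repeatedly at $\mathbf a=0$. All moments of $ue^{-b\|\mathbf x\|^2}$ vanish, so again $u=0$.

For nondegeneracy it suffices that $G$ and two of its directional derivatives be linearly independent. In case 2 with $b>0$, the functions $G$, $(x_1-a_1)G$, and $\|\mathbf x-\mathbf a\|^2G$ are independent. In case 1, take $\mathbf a\ne0$ and put $z=\mathbf a\cdot\mathbf x+b$. Both $g'(z)$ and $zg'(z)$ are directional derivatives of $G$. A nontrivial relation $c_0g+(c_1+c_2z)g'=0$ would hold on an interval, and hence on $\mathbf R$. It forces $g=ce^{\lambda z}$ on $\mathbf R$ or $g=c(z-z_0)^\lambda$ on $(z_0,\infty)$. A bounded analytic function of either form is constant. ∎

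The lemma covers the sigmoid and Gaussian nodes on the parameter boxes used in the experiments of [3]. It covers sine nodes on boxes that contain no zero node. On a finite training set, the method takes the following form.

**Algorithm 1**

The input consists of samples $(\mathbf x_l,y_l)\in X\times\mathbf R$, $l=1,\dots,L$, and a number $n$ of nodes.

Step 1) **Initialization:** Set $E=(y_1,\dots,y_L)$.

Step 2) **Learning step:** For $j=1,\dots,n$:

a) evaluate the node $G(\tau_j)$ at the $L$ inputs to obtain a vector $v$;

b) give this node the output weight $w_j=(E\cdot v)/(v\cdot v)$;

c) replace $E$ by $E-w_jv$.

*Corollary III.1:* Use sigmoid or Gaussian nodes, and let $\epsilon>0$. There is a constant $C$, depending only on $\epsilon$, $X$, the box, and the bases, with the following property. For every training set and every network $\tilde f=\sum_kc_kG(\xi_k)$ with $\xi_k\in Q$, the output $f_n$ of Algorithm 1 satisfies

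$$\operatorname{RMSE}(f_n)\le\operatorname{RMSE}(\tilde f)+Cn^{-1/2+\epsilon}\sum_k|c_k|,$$

where RMSE is the root mean square training error.

*Proof:* Take $H=\mathbf R^L$ with the root mean square norm. On $Q\times X$, the function $G$ lies between a positive constant and $1$, and each of its parameter derivatives is bounded. The derivatives of $\varphi$ are therefore bounded independently of the data. Also $\|\tilde f\|_{\mathcal V}\le\sum_k|c_k|$. Now apply (9). ∎

## IV. Performance Limits

### A. Optimality of the Exponent

*Theorem IV.1:* Suppose that $\varphi(Q)$ spans an infinite-dimensional space. For every sequence in $Q$ there is a target with $\|f\|_{\mathcal V}\le1$ such that

$$\limsup_{n\to\infty}n^{1/2+\epsilon}\|f-f_n\|=\infty\quad\text{for every }\epsilon>0.$$

*Proof:* The vectors of finite variation norm form a Banach space $\mathcal V$. Suppose that $\|T_{0,n}f\|\le Cn^{-1/2-\epsilon}\|f\|_{\mathcal V}$ for all $n\geq1$ and all $f\in\mathcal V$. Given $n$, choose a nonzero $f$ in the span of the nodes that is orthogonal to $\varphi_1,\dots,\varphi_n$. Its first $n$ output weights vanish, so $f=\sum_{j>n}\beta_j\varphi_j$. By (4) and the Cauchy–Schwarz inequality on dyadic blocks,

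$$\|f\|_{\mathcal V}\le\sum_{j>n}|\beta_j|\le\sum_{k\ge0}(2^kn)^{1/2}\|e_{2^kn}\|\le C'n^{-\epsilon}\|f\|_{\mathcal V}.$$

This is impossible for large $n$. By the uniform boundedness principle, the targets for which $n^{1/2+\epsilon}\|e_n\|$ is unbounded form a dense $G_\delta$ subset of $\mathcal V$. Intersect these sets over $\epsilon=1,1/2,1/3,\dots$ and normalize. ∎

### B. Failure Under Reordering

*Theorem IV.2:* Let $\varphi$ be analytic and nondegenerate, with infinite-dimensional span. Let $\theta$ be any sequence dense in $Q$, and let $e_n$ be the residuals of a target $f$ along $\theta$. For every $m\ge1$ and $\eta>0$, there is a permutation $\pi$ of the positive integers such that:

1. $\pi(n)=n$ for $n\le m$;
2. $|\theta_{\pi(n)}-\theta_n|\to0$;
3. every residual of $f$ along $\{\theta_{\pi(n)}\}$ has norm at least $\|e_m\|-\eta$.

The proof uses the classical fact that projections onto slowly turning subspaces can turn a vector with almost no loss of length. This fact also underlies the counterexamples of Paszkiewicz [17] and of Kopecká and Müller [18]. Their subspaces are designed for the purpose, whereas here only the given nodes are available.

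For a finite set $F\subset Q$, let $V(F)$ be the span of $\varphi(F)$, and let $R_F$ be the orthogonal projection onto $V(F)^\perp$. By nondegeneracy, we can fix an interior point $\zeta$ and a two-dimensional subspace $E$ of the range of $D\varphi(\zeta)$. Since $\|\varphi\|=1$, we have $E\perp\varphi(\zeta)$.

*Lemma IV.1:* If a sequence takes values in a finite set $F$, each of them infinitely often, then $\|T_{0,n}-R_F\|\to0$.

*Proof:* Amemiya and Ando [19] proved that products of finitely many orthogonal projections, each used infinitely often, converge weakly to the projection onto the intersection of their ranges. Here every factor is the identity on $V(F)^\perp$ and preserves the finite-dimensional space $V(F)$. The convergence is therefore in operator norm. ∎

*Lemma IV.2:* Let $\varphi$ be as in Theorem IV.2, let $F\subset Q$ be finite, and let $\eta>0$.

a) If $\zeta\in F$, $V(F)\cap E=\{0\}$, and $u\perp V(F)$, then there is a $\xi_0\in Q$ with $\varphi(\xi_0)\notin V(F)$ and $\|R_{F\cup\{\xi_0\}}u\|\ge\|u\|-\eta$.

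b) If $\varphi(\xi_0),\varphi(\xi)\notin V(F)$ and $u\perp V(F\cup\{\xi_0\})$, then there are $\xi_1,\dots,\xi_J\in Q$ with $\xi_J=\xi$ and

$$\|R_{F\cup\{\xi_J\}}\cdots R_{F\cup\{\xi_1\}}u\|\ge\|u\|-\eta.$$

*Proof:* Put $\psi=R_F\varphi$. If $\psi(\xi')\ne0$, then $R_{F\cup\{\xi'\}}$ acts on $V(F)^\perp$ by removing the component along $\psi(\xi')$.

a) Since $\dim E=2$, some nonzero vector $z=D\varphi(\zeta)v\in E$ is orthogonal to $u$. We have

$$\psi(\zeta+hv)=hR_Fz+O(h^2),\qquad R_Fz\ne0,\qquad\langle u,R_Fz\rangle=0.$$

The component of $u$ along $\psi(\zeta+hv)$ thus tends to zero as $h\to0$. Take $\xi_0=\zeta+hv$ with $h>0$ small.

b) Let $\xi(t)=\xi_0+t(\xi-\xi_0)$. The analytic curve $\psi(\xi(t))$ is nonzero at $t=0$ and $t=1$. It therefore has finitely many zeros in $[0,1]$, each of finite order. Divide it by the scalar polynomial with these zeros and orders, and normalize. The result is a curve $\omega(t)$ of unit vectors, with some Lipschitz constant $\ell$, that is parallel to $\psi(\xi(t))$ away from the zeros.

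Choose a partition $0=t_0<\dots<t_J=1$ of mesh at most $h$ that avoids the zeros. Put $\xi_j=\xi(t_j)$, $u_0=u$, and $u_j=R_{F\cup\{\xi_j\}}u_{j-1}$. Since $u_{j-1}\perp\omega(t_{j-1})$,

$$\|u\|^2-\|u_J\|^2=\sum_{j=1}^J\langle u_{j-1},\omega(t_j)-\omega(t_{j-1})\rangle^2\le\ell^2h\|u\|^2.$$

It remains to take $h$ small. ∎

*Proof of Theorem IV.2:* We may assume $\|f\|\le1$, and it suffices to obtain the lower bound $\|e_m\|-6\eta$.

a) *Finer and finer nets that remove almost nothing.* By analyticity, no open subset of $Q$ is mapped by $\varphi$ into a finite-dimensional space. We can thus choose a dense sequence $\zeta_1=\zeta,\zeta_2,\dots$ such that, with $F_k=\{\zeta_1,\dots,\zeta_k\}$,

$$\varphi(\zeta_{k+1})\notin V(F_k)+E.$$

By induction, $V(F_k)\cap E=\{0\}$ for all $k$.

Start from $e_m\perp\varphi(\theta_m)$. Lemma IV.2 b) with $F=\emptyset$ turns $e_m$ into a vector orthogonal to $V(F_1)$. Given a vector orthogonal to $V(F_k)$, parts a) and b) with $F=F_k$ and $\xi=\zeta_{k+1}$ turn it into one orthogonal to $V(F_{k+1})$. Choose the losses of norm to have sum at most $\eta$. Listing the sets used, we obtain finite sets $Z_1,Z_2,\dots$ such that $Z_j$ is an $h_j$-net of $Q$, $h_j\to0$, and

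$$\|R_{Z_j}\cdots R_{Z_1}e_m\|\ge\|e_m\|-\eta\quad\text{for all }j. \tag{13}$$

b) *Rounding to the nets.* Put $\theta'_n=\theta_n$ for $n\le n_0=m$. Given $n_{j-1}$, round each subsequent $\theta_n$ to a nearest point $\theta'_n$ of $Z_j$. Since $\theta$ is dense, every point of $Z_j$ would occur infinitely often if we continued forever. By Lemma IV.1, we can stop at an index $n_j>n_{j-1}$ with

$$\|T_{n_{j-1},n_j}[\theta']-R_{Z_j}\|\le\eta2^{-j}. \tag{14}$$

This defines a sequence with $|\theta'_n-\theta_n|\to0$. Its residuals $e'_n$ have nonincreasing norms, so (13) and (14) give $\|e'_n\|\ge\|e_m\|-2\eta$ for all $n$.

c) *The residuals become almost orthogonal to all nodes.* Let $v_j=R_{Z_j}e'_{n_{j-1}}$. This vector is fixed by every projection in the $j$th block. Hence, for $n_{j-1}\le n\le n_j$,

$$\|e'_n-v_j\|^2\le\|e'_{n_{j-1}}-v_j\|^2=\|e'_{n_{j-1}}\|^2-\|v_j\|^2.$$

The right side tends to zero, by (14) and the convergence of $\|e'_n\|$. Since $v_j\perp\varphi(Z_j)$ and $h_j\to0$, we obtain

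$$a_n:=\max_{\xi\in Q}|\langle e'_n,\varphi(\xi)\rangle|\to0.$$

d) *The permutation.* Choose times $m<t_1<t_2<\cdots$ with $a_{t_k-1}\le\eta2^{-k}$ and $|\theta_{t_k}-\theta_k|\le1/k$. Put $\pi(n)=n$ for $n\le m$ and continue recursively. If $n=t_k$ and the index $k$ is still unused, put $\pi(n)=k$. Otherwise, let $\pi(n)$ be an unused index with

$$|\theta_{\pi(n)}-\theta'_n|+\|\varphi(\theta_{\pi(n)})-\varphi(\theta'_n)\|\le\eta2^{-n}.$$

Such an index exists by density. The map $\pi$ is injective, and each $k$ is used by time $t_k$, so $\pi$ is a permutation. Both rules ensure that $|\theta_{\pi(n)}-\theta_n|\to0$.

Let $P'_n$ be the projections along $\theta'$, and let $P''_n$ and $e''_n$ be the projections and residuals along $\{\theta_{\pi(n)}\}$. Then

$$\|e''_n-e'_n\|\le\sum_{j=m+1}^n\|(P''_j-P'_j)e'_{j-1}\|.$$

The $j$th term is at most $2a_{j-1}$, and also at most $2\|\varphi(\theta_{\pi(j)})-\varphi(\theta'_j)\|$. Use the first bound at the times $t_k$ and the second at all other times. The sum is then at most $4\eta$, so $\|e''_n\|\ge\|e_m\|-6\eta$. ∎

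*Remark 2:* Apply Theorem IV.2 to sigmoid or Gaussian nodes with $\theta=\tau$, $m=1$, and any continuous target that is not a multiple of the first node. The reordered sequence is recurrent and uniformly distributed, because its distance from $\tau_n$ tends to zero. For small $\eta$, its residual norms stay bounded away from zero. No argument that uses only recurrence can therefore prove the main theorem of [3].

*Remark 3:* For a complete family, recurrence does give weak convergence. If one of $\varphi_{n+1},\dots,\varphi_{n+M}$ is within $\delta$ of $\varphi(\xi)$, then

$$|\langle e_n,\varphi(\xi)\rangle|\le\delta\|f\|+\sum_{j=n+1}^{n+M}|\beta_j|,$$

and the sum tends to zero by (4). The residuals in Remark 2 thus tend weakly to zero and have no norm-convergent subsequence. This is exactly the possibility overlooked in step b.1 of [3].

### C. Sharpness of the Perturbation Bound

The power law in Corollary II.1 cannot be replaced by a bound that decays more slowly than every power.

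*Theorem IV.3:* Let $\delta_n$ decrease to zero, with $n^\kappa\delta_n\to\infty$ for every $\kappa>0$. There are a smooth complete node family in $\ell^2$ and a sequence $\theta$ that is not universal, although $|\theta_n-\tau_n|\le\delta_n$ for all $n$.

*Proof:* a) *The family.* For $l\ge1$, let $N_l$ be the largest $n$ with $\delta_n\ge2^{2-l}$, or $1$ if there is none. Put $\varepsilon_l=N_l^{-1/4}$. The hypothesis implies that $N_l$ grows faster than every power of $2^l$.

Let $u_0,u_1,\dots$ be an orthonormal basis. Choose a smooth curve $c=(c_1,c_2):[1,2]\to\mathbf R^2$ that vanishes near both endpoints and passes through every point of the unit circle. Require also that it equal $(1,0)$ on one subinterval and $(0,1)$ on another. With $x$ the first coordinate of the parameter, define

$$G(x)=u_0+\varepsilon_l\big(c_1(2^lx)\,u_l+c_2(2^lx)\,u_{l+1}\big)\quad\text{on }I_l=[2^{-l},2^{1-l}],$$

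and $G(x)=u_0$ outside $(0,1)$. Since $\varepsilon_l2^{rl}\to0$ for every $r$, the family $\varphi=G/\|G\|$ is smooth. It is complete because its span contains every $u_l$.

b) *Approximating one projection.* Let $l$ be large, let $w$ be a unit vector in the span of $u_l$ and $u_{l+1}$, and put $V=\operatorname{span}\{u_0,\dots,u_{l-1},w\}$. Whenever $\tau_{n,1}<2^{2-l}$, replace this coordinate by a point of $I_l$ at which $G=u_0+\varepsilon_lw$. Leave the other terms unchanged. No term moves by more than $2^{2-l}$, and all resulting nodes lie in $V$.

By the one-dimensional case of (3), there is an $M=O(2^l)$ such that every window of $M$ consecutive nodes contains the following: $u_0$, and for each $v\in\{u_1,\dots,u_{l-1},w\}$ a normalized vector $u_0+\varepsilon v$ with $\varepsilon_l\le\varepsilon\le1$. Let $T$ be the product over such a window, and let $y\in V$. By (2) and (4), each node of the window satisfies $\langle y,\varphi_j\rangle^2\le M(\|y\|^2-\|Ty\|^2)$. Solving for the $l+1$ coordinates of $y$ gives

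$$\|y\|^2\le9(l+1)\,\varepsilon_l^{-2}M\,\big(\|y\|^2-\|Ty\|^2\big).$$

Hence $\|T|_V\|^2\le1-4^{-l}\varepsilon_l^2$ for large $l$. After $\lceil3l\,4^l\varepsilon_l^{-2}\rceil$ windows, the product is within $4^{-l}$ of the projection onto $V^\perp$.

c) *The sequence.* In stage $l$, carry out b) successively for

$$w_j=-\sin(j\vartheta_l)\,u_l+\cos(j\vartheta_l)\,u_{l+1},\qquad j=1,\dots,2^l,$$

where $\vartheta_l$ is $2^{-l}$ times a right angle. The exact projections carry $u_l$ to $(\cos\vartheta_l)^{2^l}u_{l+1}$. The actual product differs from their product by at most $2^{-l}$.

Run the stages $l=l_0,l_0+1,\dots$ on the target $u_{l_0}$. If $l_0$ is large, stage $l$ ends by time $2^{6l}\varepsilon_l^{-2}=2^{6l}N_l^{1/2}\le N_l$. Thus $|\theta_n-\tau_n|\le\delta_n$ for all $n$. Every residual has norm at least

$$\prod_{l\ge l_0}(\cos\vartheta_l)^{2^l}-\sum_{l\ge l_0}2^{-l},$$

which is positive for large $l_0$. ∎

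## V. Discussion and Conclusion

For smooth nodes, I-ELM needs no randomness. One explicit sequence, chosen without reference to the target, the data, or the activation function, gives universal approximation. Its convergence exponent is the best that any sequence fixed in advance can achieve under rule (2).

The success of the method nevertheless depends on the order of the nodes. If all output weights are refitted by least squares, the limit depends only on the set of nodes. With frozen weights, every dense sequence of sigmoid or Gaussian nodes can be reordered so that the error stays arbitrarily close to its value at a prescribed step. This applies to the Halton sequence and to almost every independent uniform sample.

Several questions remain open. Theorem II.1 uses many derivatives and does not cover threshold or ReLU nodes. Its constant depends on the dimension and has not been optimized, so no practical advantage over random nodes is claimed. The proof uses the periodicity of the Halton digits and does not apply as it stands to Sobol or Kronecker sequences. Finally, the family in Theorem IV.3 is specially constructed. For the sigmoid itself, the smallest harmful perturbation is not known beyond the bounds given by Corollary II.1 and Theorem IV.2.
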